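# Online Risk Control on Every Region of Space and Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Online calibration of image-valued predictions controls risk on average over frames, which can leave a moving object unprotected. We give a deterministic method that controls the risk on every set $S$ of pixel–time pairs at once, with error at most $D|\partial S|/|S|$. Here $\partial S$ is the boundary of $S$ and $D\ge3$ is a tolerance. The guarantee holds on every data stream, for bounded losses with the usual safeguard. For monotone losses the method is also optimal stream by stream, up to a shift in the tolerance: it changes the base predictor's losses no more than the best repair in hindsight with tolerance $D-3$.

We determine this cost for a base predictor that errs independently at the nominal rate. For large $D$, the fraction of outcomes that must change is $\Theta(1/D)$ for a scalar series. In the limit of large frames it is $\exp(-\Theta(D^{4/3}))$ for a line of pixels and $\exp(-(\kappa+o(1))D^3)$ for video, with an explicit $\kappa$. Finally, under conditional independence across pixels and a Lipschitz condition, the same method learns the conditional risk of individual pixels. Its mean squared error on $N$-pixel images is minimax over miscalibrations of bounded variation, up to a factor $O((\log N)^{3/4})$ and an additive $O(1/N)$.

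## 1 Introduction

Consider a vehicle that estimates a depth map from each camera frame and reports an interval at every pixel. The `Rolling RC` method of Feldman et al. (2022) guarantees that these intervals cover, say, 80% of the pixels in the long run, however the data shift. A pedestrian may nevertheless lie among the other 20% in every frame. Feldman et al. observed a version of this problem: coverage at the image center fell below 60% in more than 17% of their frames. They responded by controlling a second risk for the center. They also used optical flow to keep their uncertainty estimates aligned with moving objects.

The regions that matter cannot be listed in advance, since they move, deform, appear and vanish. We therefore ask whether risk can be controlled on all regions at once, and what this costs.

Formally, let $P$ be a finite graph with $N$ vertices, called pixels. A *site* is a pair $(p,t)$ with $p\in P$ and $t\ge1$. We join $(p,t)$ to $(p,t+1)$, and to $(q,t)$ for each neighbor $q$ of $p$. Put $V_T=P\times\{1,\dots,T\}$. For a finite set of sites $S$, let $\partial S$ be the set of edges with exactly one endpoint in $S$. Let $\ell_t(p)$ be the loss at $(p,t)$, and let $r\in(0,1)$ be the desired risk. We call the array $\ell$ *$D$-valid* on $V_T$ if

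$$
\Big|\frac1{|S|}\sum_{(p,t)\in S}\ell_t(p)-r\Big|\le D\,\frac{|\partial S|}{|S|}\qquad\text{for every nonempty }S\subseteq V_T. \tag{1}
$$

Taking $S=V_T$ gives the error $D/T$ familiar from `Rolling RC`.

Requirement (1) alone is easy to meet, for example by alternating full and empty sets. The difficulty is to meet it without spoiling a good predictor. In this work we introduce *regional risk control* (`Regional RC`) and prove four results.

1. It satisfies (1) on every stream (Theorem 1).
2. On every stream, it changes the base predictor's losses no more than the best method that sees the whole stream in advance. This needs monotone losses and an additive constant of slack in $D$, and loses no multiplicative factor (Theorem 2).
3. With conditionally independent pixels and Lipschitz risks, it learns an unknown, moving miscalibration at a nearly minimax rate (Theorem 3).
4. With independent errors at the nominal rate, the cost of (1) has a phase transition in the dimension. Running one scalar rule separately at every pixel costs $\Omega(1/D)$ per site. On large video frames, `Regional RC` pays the optimal $\exp(-(\kappa+o(1))D^3)$ (Theorem 4).

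### 1.1 Uncertainty Quantification for Moving Objects

Suppose an object occupies a $k\times k$ square for $\tau$ frames and moves by at most one pixel per frame along each axis. Its track $S$ has $|S|=k^2\tau$ and $|\partial S|\le 8k\tau+2k^2$. Under (1), its miscoverage rate is within $D(8/k+2/\tau)$ of $r$. This holds for all tracks simultaneously, including one that an auditor selects after seeing the errors. No detection, tracking or registration is involved.

The boundary term cannot be replaced by one of smaller order. For the 0-1 loss on video, the set $S$ of miscovered sites has excess loss $(1-r)|S|\ge(1-r)|\partial S|/6$.

## 2 Background

Adaptive conformal inference (Gibbs and Candès, 2021) attains long-run coverage on arbitrary streams. Feldman et al. (2022) extend it to general losses and to finitely many risks. Later methods give regret bounds on all time windows (Bhatnagar et al., 2023), or coverage on a given collection of groups (Bastani et al., 2022; Ramalingam et al., 2025; Angelopoulos et al., 2025). The group bounds grow with the size of the collection, whereas (1) involves all $2^{NT}$ subsets of sites.

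The closest work on the cost of validity is Gui et al. (2026); see also Liu (2026). For scalar coverage, Gui et al. count the outcomes on which a method disagrees with an oracle. They find the minimax order of this count on i.i.d. data under a long-run coverage constraint, and attain it by truncation. We adopt their measure of cost. Our comparison holds on each stream, for general monotone losses, and for exponentially many overlapping constraints. The scalar case of Theorem 4 is the constant-budget counterpart of their result.

Total variation estimation on grids is well understood offline (Hütter and Rigollet, 2016; Sadhanala et al., 2016; Madrid Padilla and Chatterjee, 2020). Online versions with additive noise are due to Baby and Wang (2019) and Chatterjee and Goswami (2022). Theorem 3 obtains the corresponding rate for conditional risk. It predicts a whole frame at a time, with a method that also satisfies (1).

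Several of our tools come from other fields. Conditions like (1) and their relation to bounded flows appear in Laczkovich (1992). Theorem 2 is inspired by the optimality of the greedy algorithm on polymatroids (Edmonds, 1970). The proof of Theorem 3 adapts the analysis of proximal gradient steps (Duchi and Singer, 2009).

The dependence on dimension in Theorem 4 is an instance of the Imry–Ma (1975) phenomenon. Our multiscale estimate follows the coarse-graining idea of Fisher et al. (1984), and the same exponents arise in grid matching (Leighton and Shor, 1989; Shor and Yukich, 1991). The exponent $4/3$ comes from the planar lattice-animal estimate in Ding and Wirth (2023), which we use as a black box.

## 3 Proposed Method

### 3.1 General Formulation

At time $t$, an arbitrary online model supplies a family of prediction sets for each pixel, indexed by a calibration parameter $\theta\in\mathbb R$. The value $\theta=0$ gives the base predictor. Once $Y_t$ is revealed, the set with parameter $\theta$ at pixel $p$ has loss $L_t^p(\theta)\in[0,1]$. We use two assumptions.

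**(A1) Safeguard.** For some $M\ge0$, $L_t^p(\theta)\le r$ if $\theta>M$, and $L_t^p(\theta)\ge r$ if $\theta<-M$.

**(A2) Monotonicity.** $L_t^p$ is nonincreasing.

For miscoverage, (A1) is enforced by returning the full or empty set when $|\theta|>M$, and (A2) holds for nested sets. A pixel without ground truth can be assigned the constant loss $r$.

For an array $h$ write $h(S)=\sum_{x\in S}h(x)$. Call $h$ *$D$-balanced* on $V_t$ if $|h(S)|\le D|\partial S|$ for all $S\subseteq V_t$. Our method writes off as much excess loss as it can into a balanced array, and reacts only to the remainder.

> **Algorithm 1: `Regional RC`**
>
> **Input:** risk level $r$, capacity $D\ge0$, step size $\gamma>0$.
>
> **Process:** Set $b_0=0\in\mathbb R^P$. For $t=1,2,\dots$:
>
> 1. At each pixel $p$, output the set with parameter $\theta_t(p)=\gamma b_{t-1}(p)$.
> 2. Observe $\ell_t(p)=L_t^p(\theta_t(p))$, and put $g_t=\ell_t-r$.
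> 3. Let $h_t$ be the Euclidean projection of $b_{t-1}+g_t$ onto
> $$H_t=\{z\in\mathbb R^P:\ (h_1,\dots,h_{t-1},z)\text{ is }D\text{-balanced on }V_t\}.$$
> 4. Set $b_t=b_{t-1}+g_t-h_t$, and update the model.
>
> **Output:** a prediction set for every site.

Lemma 2 shows that $0\in H_t$, so the projection exists. By the max-flow min-cut theorem (Gale, 1957), an array is $D$-balanced exactly when it is the divergence of a flow bounded by $D$ on each edge. Step 3 is therefore a convex quadratic program whose size is linear in that of the space-time graph.

With $D=0$, the algorithm is `Rolling RC` run separately at each pixel. With a single pixel, it is `Rolling RC` with a soft-threshold stretching function. All proofs are in Appendix A.

**Theorem 1.** *Assume (A1) and put $B=M/\gamma+1$. For every graph $P$, every stream and every $T$, the losses of `Regional RC` are $(D+B)$-valid on $V_T$.*

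### 3.2 Optimality on Every Stream

Let $\ell^0_t(p)=L_t^p(0)$ be the losses of the base predictor. The *cost* of a method up to time $T$ is $\|\ell-\ell^0\|_1$, summed over $V_T$. For miscoverage, this is the number of sites whose coverage outcome was changed. The cheapest repair in hindsight costs

$$
\mathrm{OPT}_D(\ell^0)=\min\{\|\ell'-\ell^0\|_1:\ \ell'\in\mathbb R^{V_T}\text{ is }D\text{-valid}\}.
$$

This benchmark knows all the responses and may assign any real loss to any site.

**Theorem 2.** *Assume (A1), (A2) and $D\ge1$. For every graph $P$, every step size, every stream and every $T$, `Regional RC` satisfies*

$$
\mathrm{OPT}_{D+B}(\ell^0)\ \le\ \|\ell-\ell^0\|_1\ \le\ \mathrm{OPT}_{D-1}(\ell^0).
$$

The stream may be chosen adaptively, and the pixels may be arbitrarily dependent. To meet a tolerance $D'\ge3$, take $\gamma\ge M$ and $D=D'-2$. The output is then $D'$-valid and costs at most $\mathrm{OPT}_{D'-3}(\ell^0)$. In this sense, knowing the entire future is worth at most three units of tolerance, whatever the image size and the horizon.

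Since $\mathrm{OPT}_D$ is 1-Lipschitz in $\|\cdot\|_1$, we also get a comparison with the losses $\ell^*$ of any oracle:

$$
\|\ell-\ell^*\|_1\le2\|\ell^0-\ell^*\|_1+\mathrm{OPT}_{D-1}(\ell^*).
$$

This is a pathwise, space-time analogue of inequality (21) of Gui et al. (2026).

### 3.3 Conditional Risk at Individual Pixels

Theorem 2 says that a good predictor is left almost untouched. We next show that a poor one is corrected in the right places.

Let $\mathcal F_t$ be a filtration that contains everything observed before $Y_t$, and possibly hidden variables. Put $\bar L_t^p(\theta)=\mathbb E[L_t^p(\theta)\mid\mathcal F_t]$.

**(A3)** Given $\mathcal F_t$, the functions $L_t^p$, $p\in P$, are independent, and each $\bar L_t^p$ is $\lambda$-Lipschitz.

For example, (A1)–(A3) hold for $L_t^p(\theta)=\mathbb 1\{s_t^p>\theta\}$ when the scores $s_t^p\in[-M,M]$ are conditionally independent with densities at most $\lambda$. Dependence across time is unrestricted.

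Let $\theta^*_t(p)\in[-M,M]$ be an $\mathcal F_t$-measurable solution of $\bar L_t^p(\theta)=r$. For an array $u$ on $V_T$, extended by zero after time $T$, define

$$\mathrm{TV}(u)=\sum_{\text{edges }xy}|u(x)-u(y)|.$$

We measure the variation of the miscalibration and the error in conditional risk by

$$
v=\frac{\mathbb E\,\mathrm{TV}(\theta^*)}{NT},\qquad
\mathrm{Err}=\frac1{NT}\sum_{(p,t)\in V_T}\mathbb E\big(\bar L_t^p(\theta_t(p))-r\big)^2 .
$$

**Theorem 3.** *Let $P$ be the $n\times n$ grid, with $n$ a power of two.*

*(a) There are absolute constants $c,D_0>0$ such that, under (A1)–(A3), `Regional RC` with $\gamma\le1/(2\lambda)$ and $D\ge D_0$ satisfies*

$$
\mathrm{Err}\le 2\lambda(D+B)\,v+\frac1N+\exp(-cD^{4/3}).
$$

*(b) Put $a=\min(r,1-r)$. For each $v_0\in(0,3a]$ there is a stream satisfying (A1)–(A3), with $\lambda=M=1$ and $v\le v_0$, on which every online choice of $\theta_t$ has $\mathrm{Err}\ge av_0/12$.*

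Fix $\lambda$ and $M$. Take $\gamma=1/(2\lambda)$ and let $D$ be a large constant times $(\log N)^{3/4}$. Then $\mathrm{Err}=O(v(\log N)^{3/4}+1/N)$, with no knowledge of $v$, of $T$ or of the motion.

Suppose, for instance, that $\theta^*$ is constant on the background and on each of a few rectangles moving at bounded speed. Then $v=O(1/n+1/T)$. The conditional risk thus converges to $r$ in mean square as the resolution and the horizon grow, although the scene never becomes stationary and the step size never decays.

## 4 The Cost of Validity

We now evaluate the benchmark of Theorem 2 for an ideal base predictor, whose losses $\ell^0_t(p)$ are independent Bernoulli$(r)$ variables. Let $P$ be the grid $\{1,\dots,n\}^{d-1}$, with $n$ a power of two. Space-time then has dimension $d$, and $N=n^{d-1}$. The cases $d=1,2,3$ are a scalar series, a line of pixels and a video. Define

$$
\Pi_n(D)=\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{OPT}_D(\ell^0)}{NT},
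\qquad \Pi_\infty(D)=\limsup_{n\to\infty}\Pi_n(D).
$$

No $D$-valid method has long-run expected cost per site below $\Pi_n(D)$. By Theorem 2, for $D\ge3$ a $D$-valid instance of `Regional RC` pays at most $\Pi_n(D-3)$. Every rate below, including the constant $\kappa$, is therefore attained online.

**Theorem 4.** *There are constants $c,C,D_0>0$, depending only on $d$ and $r$, such that the following hold for all $D\ge D_0$ and all powers of two $n$.*

*(a) If $d=1$, then $c/D\le\Pi_n(D)\le C/D$.*

*(b) Put $\beta=4/3$ if $d=2$, and $\beta=d$ if $d\ge3$. Then*

$$
\frac{c}{DN}+e^{-CD^\beta}\ \le\ \Pi_n(D)\ \le\ \frac{C}{DN}+e^{-cD^\beta}.
$$

*(c) If $d\ge3$, then $\Pi_\infty(D)=\exp(-(\kappa+o(1))D^d)$ as $D\to\infty$, where*

$$
\kappa=(2d)^d\min_{q\in[0,1]\setminus\{r\}}\frac{\mathrm{kl}(q\|r)}{|q-r|^d}
$$

*and $\mathrm{kl}$ is the binary relative entropy.*

Sharing information between pixels is essential. Suppose that one deterministic scalar rule is run separately at every pixel, and that the result is $D$-valid on all streams. Feed the same stream to all pixels and take $S=P\times I$ for an arbitrary finite set of times $I$. This shows that the scalar rule is itself $D$-valid. By (a), it costs at least $c/D$ per site at every resolution.

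The term $1/(DN)$ in (b) is the cost of controlling the frame average. For video, once $D$ exceeds a large constant times $(\log N)^{1/3}$, this term dominates. Protecting all regions then costs, up to a constant, no more than protecting the frame average alone.

## 5 Conclusion

We introduced `Regional RC`, which controls risk on every space-time region of every stream. Up to an additive constant in the tolerance, it is as cheap as a repair in hindsight. For an ideal predictor on large frames, the cost is polynomial in the tolerance in one space-time dimension and exponentially small in two or more.

The results have limitations. Our cost counts changes in loss and does not measure interval length. Theorems 3 and 4 assume independence across pixels, although Theorems 1 and 2 do not. The projection takes polynomial time, but its size grows with $t$, and we report no experiments. It remains open whether Theorem 2 can be matched with bounded memory, and what the exact logarithmic factor in Theorem 3 is.

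## Appendix A: Theoretical Results

For an array $\xi$ on $V_T$, let $\Delta_D(\xi)$ be its $\|\cdot\|_1$ distance to the set of $D$-balanced arrays. Thus $\mathrm{OPT}_D(\ell^0)=\Delta_D(\ell^0-r)$. A subscript, as in $\partial_P$ or $\mathrm{TV}_Q$, means that only edges inside that set are counted. The constants $c,C$ may change from line to line.

### A.1 Proof of Theorem 1

We first describe the arrays at which the balance constraints hold with equality.

**Lemma 1.** *Let $h$ be $D$-balanced on $V_T$, and let $u$ be supported on $V_T$.*

*(a) We have $\langle h,u\rangle\le D\,\mathrm{TV}(u)$. Call $u$ tight for $h$ if equality holds. Nonnegative combinations of tight arrays are tight. If $u$ is tight, so are $\mathbb 1\{u>s\}$ and $-\mathbb 1\{u<-s\}$ for every $s\ge0$.*

*(b) $\Delta_D(\xi)=\max_{\|u\|_\infty\le1}\{\langle\xi,u\rangle-D\,\mathrm{TV}(u)\}$.*

*Proof.* We use the coarea identities

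$$
u=\int_0^\infty\big(\mathbb 1\{u>s\}-\mathbb 1\{u<-s\}\big)ds,\qquad
\mathrm{TV}(u)=\int_0^\infty\big(|\partial\{u>s\}|+|\partial\{u<-s\}|\big)ds .
$$

They give the inequality in (a). They also show that equality forces both level sets to be tight for almost every $s$. The level sets are right-continuous step functions of $s$, so this holds for every $s\ge0$. The claim about combinations follows because $\mathrm{TV}$ is a seminorm.

For (b), fix $u$. The array $h'(x)=D\sum_{y\sim x}\mathrm{sign}(u(x)-u(y))$ is $D$-balanced, since edges inside a set cancel. It satisfies $\langle h',u\rangle=D\,\mathrm{TV}(u)$. Hence $D\,\mathrm{TV}(u)$ is the maximum of $\langle h',u\rangle$ over all $D$-balanced $h'$. Now apply the minimax theorem to $\min_{h'}\max_{\|u\|_\infty\le1}\langle\xi-h',u\rangle$. ∎

In Appendices A.1–A.3, tightness refers to the array $h$ built by Algorithm 1. Its past entries never change, so a tight array stays tight.

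**Lemma 2.** *For every $t$ we have $0\in H_t$. Moreover:*

*(a) There is a tight array $w^t$, supported on $V_t$, that equals $b_t$ on frame $t$.*

*(b) $\langle h_t,b_t\rangle\ge D\,\mathrm{TV}_P(b_t)$.*

*(c) $\|b_t\|_\infty\le\|b_{t-1}+g_t\|_\infty$.*

*Proof.* For $S\subseteq V_t$ let $S_t=\{p:(p,t)\in S\}$. We claim that

$$
|\partial S|\ge|\partial(S\cap V_{t-1})|+|\partial_PS_t| . \tag{2}
$$

The sets $S$ and $S\cap V_{t-1}$ cut the same edges inside $V_{t-1}$. The second set cuts one further edge for each $p$ with $(p,t-1)\in S$. For each such $p$, the set $S$ cuts one of the two temporal edges at $(p,t)$. It also cuts $|\partial_PS_t|$ edges inside frame $t$. This proves (2).

By (2), a balanced array on $V_{t-1}$ stays balanced when it is extended by zero. Hence $0\in H_t$, by induction on $t$.

(a) The polyhedron $H_t$ is defined by the constraints $\sigma h(S)\le D|\partial S|$, for $S\subseteq V_t$ and $\sigma=\pm1$. The residual of the projection is $b_t$. The Karush–Kuhn–Tucker conditions therefore give

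$$b_t=\sum_{S,\sigma}\nu_{S,\sigma}\,\sigma\mathbb 1_{S_t},$$

where $\nu_{S,\sigma}\ge0$ vanishes unless its constraint is active. Take $w^t=\sum_{S,\sigma}\nu_{S,\sigma}\,\sigma\mathbb 1_S$, which is tight by Lemma 1.

(b) For $s\ge0$, the set $S=\{w^t>s\}$ satisfies $h(S)=D|\partial S|$ and $S_t=\{b_t>s\}$. Subtracting $h(S\cap V_{t-1})\le D|\partial(S\cap V_{t-1})|$ and using (2) gives

$$
h_t(\{b_t>s\})\ge D\,|\partial_P\{b_t>s\}| . \tag{3}
$$

Likewise, $-h_t(\{b_t<-s\})\ge D|\partial_P\{b_t<-s\}|$. Add the two inequalities and integrate over $s\ge0$.

(c) Suppose $\max b_t>0$. Applying (3) with $s$ just below the maximum shows that some maximizer $p$ has $h_t(p)\ge0$. Hence $\max b_t=b_t(p)\le b_{t-1}(p)+g_t(p)$. The minimum is handled in the same way. ∎

*Proof of Theorem 1.* We show by induction that $\|b_t\|_\infty\le B$. If $b_{t-1}(p)>M/\gamma$, then $g_t(p)\le0$ by (A1), so $b_{t-1}(p)+g_t(p)\le B$. Otherwise $b_{t-1}(p)+g_t(p)\le M/\gamma+1=B$. The lower bound is symmetric, and Lemma 2(c) completes the induction.

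Now $g_t=h_t+(b_t-b_{t-1})$. Split $S$ into maximal runs $\{p\}\times\{s,\dots,t\}$. Over such a run, the second term sums to $b_t(p)-b_{s-1}(p)$. Apart from $b_0=0$, each of these endpoint values corresponds to a distinct edge of $\partial S$. Hence $|g(S)|\le D|\partial S|+B|\partial S|$. ∎

### A.2 Proof of Theorem 2

The lower bound follows from Theorem 1. For the upper bound, we merge the arrays $w^t$ of Lemma 2 into a single certificate that no repair can be cheaper.

For $\epsilon>0$, the array $w=\sum_{t=1}^T\epsilon^tw^t$ is tight. Since $w^s$ vanishes on frame $t$ for $s<t$, we have $w(p,t)=\epsilon^t(b_t(p)+O(\epsilon))$. Take $\epsilon$ small enough, and put $u=\mathbb 1\{w>0\}-\mathbb 1\{w<0\}$. Then $u$ is tight by Lemma 1(a), $\|u\|_\infty\le1$, and

$$
u_t(p)=\mathrm{sign}\,b_t(p)\qquad\text{whenever }b_t(p)\ne0,\ t\le T. \tag{4}
$$

By (4), $\langle u_t,b_t-b_{t-1}\rangle\ge\|b_t\|_1-\|b_{t-1}\|_1$. These terms telescope to $\|b_T\|_1\ge0$, so

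$$
\langle u,g\rangle=\langle u,h\rangle+\sum_{t=1}^T\langle u_t,b_t-b_{t-1}\rangle\ge D\,\mathrm{TV}(u). \tag{5}
$$

Let $\delta=\ell^0-\ell$. If $b_{t-1}(p)=0$, then $\delta_t(p)=0$; in particular $\delta_1=0$. Otherwise (A2) shows that $\delta_t(p)$ is zero or has the sign of $b_{t-1}(p)$. Using (4) and $|\delta|\le1$,

$$
\|\delta\|_1=\sum_{t=2}^T\langle u_{t-1},\delta_t\rangle
\le\langle u,\delta\rangle+\sum_{t=2}^T\|u_t-u_{t-1}\|_1
\le\langle u,\delta\rangle+\mathrm{TV}(u).
$$

Finally, $\delta=(\ell^0-r)-g$. By (5) and Lemma 1(b),

$$
\|\delta\|_1\le\langle u,\ell^0-r\rangle-(D-1)\,\mathrm{TV}(u)\le\mathrm{OPT}_{D-1}(\ell^0).\qquad∎
$$

### A.3 Proof of Theorem 3

We begin with two lattice estimates, which are also used in Appendix A.4. Let $Q\subset\mathbb Z^d$ be a cube of side $m$, and write $\bar u_Q$ for the average of $u$ on $Q$. For $S\subseteq Q$, let $\partial_{\mathbb Z}S$ be its edge boundary in $\mathbb Z^d$. Let $\partial_{Q,R}S$ consist of the edges of $\partial_QS$ with both endpoints in the outermost $R$ layers of $Q$. The operator $A_m$ averages an array over each cube of the standard tiling with side $m$.

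**Lemma 3.** *(a) $\sum_{x\in Q}|u(x)-\bar u_Q|\le\frac m2\mathrm{TV}_Q(u)$. In particular, $|S|\le\frac m2|\partial_QS|$ whenever $|S|\le|Q|/2$.*

*(b) For every integer $1\le R\le m/2$,*

$$|\partial_{\mathbb Z}S|\le|\partial_QS|+|\partial_{Q,R}S|+d|S|/R.$$

*Proof.* (a) In one dimension,

$$\sum_i|u_i-\bar u|\le\frac1m\sum_{i,j}|u_i-u_j|\le\frac1m\sum_k2k(m-k)|u_{k+1}-u_k|\le\frac m2\sum_k|u_{k+1}-u_k|.$$

In general, let $E_i$ average along axis $i$. Each $E_i$ is a contraction in $\|\cdot\|_1$, and $I-E_1\cdots E_d=\sum_iE_1\cdots E_{i-1}(I-E_i)$. This proves the first claim. For the second, take $u=\mathbb 1_S$; the left side is then $2|S|(1-|S|/|Q|)\ge|S|$.

(b) To each edge from $x\in S$ to the outside of $Q$, attach the segment of $R$ sites that runs inward from $x$, parallel to that edge. These segments are edge-disjoint, and each site lies in at most $d$ of them. So at most $d|S|/R$ of them lie inside $S$. Each of the others contains an edge of $\partial_{Q,R}S$. ∎

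For a square $Q\subset\mathbb Z^2$ of side $m\ge2$, define the norm

$$Z(\xi)=\max_{\emptyset\ne S\subseteq Q}\frac{|\xi(S)|}{|\partial_{\mathbb Z}S|}.$$

If $G$ has independent standard Gaussian entries, then

$$
c(\log m)^{3/4}\le\mathbb EZ(G)\le C(\log m)^{3/4}. \tag{6}
$$

This is Theorem 1.6 of Ding and Wirth (2023), together with their Proposition 2.2 and equation (11). They maximize over connected sets. The maximum is the same, because $\xi(S)$ and $|\partial_{\mathbb Z}S|$ are both additive over connected components.

**Lemma 4.** *Let $W\subset\mathbb Z^2$ be a rectangle tiled by squares of side $n$, a power of two. Let $\xi$ have independent mean-zero entries in $[-1,1]$. If $D$ exceeds an absolute constant, there is an array $f$, depending on $\xi$, such that $\langle f,u\rangle\le D\,\mathrm{TV}_W(u)$ for all $u$, and*

$$\mathbb E\|\xi-A_n\xi-f\|_2^2\le|W|\exp(-cD^{4/3}).$$

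*Proof.* The case $n=1$ is trivial. On a square of side $m\ge2$, symmetrization, the contraction principle and (6) give

$$\mathbb EZ(\xi)\le\sqrt{2\pi}\,\mathbb EZ(G)\le C(\log m)^{3/4}.$$

Let $m_0$ be the largest power of two for which the right side is at most $D/16$. Then $m_0\ge\exp(cD^{4/3})$. Put $m=\min(n,m_0)$, and tile $W$ by squares of side $m$.

Call a square good if $Z(\xi)\le D/8$ on it. The function $Z$ is convex. It is $\frac14$-Lipschitz in the Euclidean norm, since $|\partial_{\mathbb Z}S|\ge4\sqrt{|S|}$. A convex $\frac14$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $s$ with probability at most $e^{-2s^2}$ (Boucheron et al., 2013, Theorem 6.10). So a square is bad with probability at most $e^{-cD^2}$.

Let $Q$ be good, and let $S\subseteq Q$ have $|S|\le|Q|/2$. Lemma 3 with $R=m/2$ gives $|\partial_{\mathbb Z}S|\le4|\partial_QS|$, so $|\xi(S)|\le\frac D2|\partial_QS|$. Also $|\bar\xi_Q|\le D/(2m)$, so $|S||\bar\xi_Q|\le\frac D4|\partial_QS|$. Therefore

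$$|(\xi-\bar\xi_Q)(S)|\le D|\partial_QS|.$$

Both sides are unchanged when $S$ is replaced by $Q\setminus S$, so this holds for all $S\subseteq Q$.

Set $f=\xi-A_m\xi$ on good squares and $f=0$ on bad ones. The coarea identities give $\langle f,u\rangle\le D\,\mathrm{TV}_W(u)$.

The array $\xi-A_n\xi-f$ is the sum of two orthogonal terms. The first is $(A_m-A_n)\xi$. It vanishes if $m=n$, and otherwise has expected squared norm at most $|W|/m_0^2$. The second is $\xi-A_m\xi$ restricted to the bad squares, and has expected squared norm at most $|W|e^{-cD^2}$. ∎

*Proof of Theorem 3(a).* Put $\mu_t(p)=\bar L_t^p(\theta_t(p))-r$, $\ \xi_t=g_t-\mu_t$, and $\Sigma=\sum_t\mathbb E\|\mu_t\|_2^2$. Monotonicity and the Lipschitz condition give $\mu^2\le\lambda\mu(\theta^*-\theta)$ at each site. Both $\theta_t$ and $\theta_t^*$ are $\mathcal F_t$-measurable, so

$$
\Sigma\le\lambda\,\mathbb E\langle g,\theta^*\rangle-\lambda\,\mathbb E\langle g,\theta\rangle. \tag{7}
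$$

Theorem 1 and Lemma 1(a) give $\langle g,\theta^*\rangle\le(D+B)\mathrm{TV}(\theta^*)$.

For the second term, let $z_t=b_t-b_{t-1}=g_t-h_t$. By Lemma 2(b),

$$
\langle g_t,b_t\rangle=\langle z_t,b_t\rangle+\langle h_t,b_t\rangle\ge\tfrac12\big(\|b_t\|_2^2-\|b_{t-1}\|_2^2+\|z_t\|_2^2\big)+D\,\mathrm{TV}_P(b_t).
$$

We have $-\langle g_t,b_{t-1}\rangle=\langle g_t,z_t\rangle-\langle g_t,b_t\rangle$ and $\sum_t\mathrm{TV}_P(z_t)\le2\sum_t\mathrm{TV}_P(b_t)$. Summing over $t$ therefore gives

$$
-\langle g,\theta\rangle\le\gamma\sum_t\Big[\langle g_t,z_t\rangle-\tfrac12\|z_t\|_2^2-\tfrac D2\mathrm{TV}_P(z_t)\Big].
$$

Conditionally on $\mathcal F_t$, apply Lemma 4 to $\xi_t$ with $W=P$ and constant $D/2$, and call the resulting array $f_t$. The bracket is at most

$$\langle g_t-f_t,z_t\rangle-\tfrac12\|z_t\|_2^2\le\tfrac12\|g_t-f_t\|_2^2\le\|\mu_t\|_2^2+\|\xi_t-f_t\|_2^2 .$$

The array $f_t$ sums to zero, so $\xi_t-A_n\xi_t-f_t$ is orthogonal to the constant array $A_n\xi_t$. Since $\mathbb E\|A_n\xi_t\|_2^2\le1$, we get $\mathbb E\|\xi_t-f_t\|_2^2\le1+Ne^{-cD^{4/3}}$. Substituting into (7) and using $\lambda\gamma\le\frac12$,

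$$\Sigma\le\lambda(D+B)NTv+\tfrac12\Sigma+\tfrac12T\big(1+Ne^{-cD^{4/3}}\big).$$

Rearrange and divide by $NT$. ∎

*Proof of Theorem 3(b).* Put $\pi=v_0/(6a)\le\frac12$. Independently at each site, let $\theta^*=a$ with probability $\pi$ and $\theta^*=0$ otherwise. Let $L(\theta)=\mathbb 1\{\theta^*+U>\theta\}$, with independent $U$ uniform on $[r-1,r]$. The field $\theta_t^*$ belongs to $\mathcal F_t$ but is hidden from the method.

Then $\bar L(\theta)$ equals $r+\theta^*-\theta$, clipped to $[0,1]$. Assumptions (A1)–(A3) hold with $\lambda=M=1$. Each site has at most six edges, so $v\le6\pi a=v_0$.

An online choice $\theta_t(p)$ is independent of $\theta_t^*(p)$. Let $x$ and $y$ be the values of $|\bar L(\theta_t(p))-r|$ when $\theta^*=0$ and $\theta^*=a$, respectively. For every choice, $x+y\ge a$. Hence

$$(1-\pi)x^2+\pi y^2\ge\pi(1-\pi)a^2\ge av_0/12.\qquad∎$$

### A.4 Proof of Theorem 4

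Put $\xi=\ell^0-r$. A restriction of a balanced array is balanced, so $\Delta_D(\xi)$ is nondecreasing in $T$. We may therefore take $T$ to be a multiple of $n$. When $d=1$ we set $n=1$.

We first bound the contribution of large scales in dimension at least three.

**Lemma 5.** *Let $d\ge3$, let $m\le n$ be a power of two, and let $\delta>0$ satisfy $\delta^2m^{d-2}\ge1$. There is a random variable $\Gamma\ge0$, with $\mathbb E\Gamma\le CNT\exp(-\delta^2m^{d-2}/25)$, such that*

$$\langle(A_m-A_n)\xi,u\rangle\le\delta\,\mathrm{TV}(u)+\Gamma\qquad\text{whenever }\|u\|_\infty\le1 .$$

*Proof.* Put $m_j=2^jm$ and $\tau_j=\delta2^{-j/4}/(7m_j)$, so that $\sum_{j\ge0}\tau_jm_j\le\delta$. For $m_j<n$, Lemma 3(a) gives

$$
\begin{aligned}
\langle(A_{m_j}-A_{m_{j+1}})\xi,u\rangle&=\langle A_{m_j}\xi,\,u-A_{m_{j+1}}u\rangle\\
&\le\tau_jm_j\mathrm{TV}(u)+2\,\#\{x:|A_{m_j}\xi(x)|>\tau_j\}.
\end{aligned}
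$$

Let $\Gamma$ be the sum of the last terms. By Hoeffding's inequality, each site is counted at level $j$ with probability at most

$$2\exp(-2\tau_j^2m_j^d)\le2\exp(-2^{j/2}\delta^2m^{d-2}/25).$$

Summing over $j$ proves the lemma. ∎

**Upper bounds in (a) and (b).** We use

$$\Delta_D(\xi)\le\Delta_{D/2}(A_n\xi)+\Delta_{D/2}(\xi-A_n\xi).$$

For the first term, let $X_k$ be the sum of $\xi$ over the $k$th block of $n$ frames. Starting from $U_0=0$, let $U_k$ be $U_{k-1}+X_k$ clipped to $[-DN/2,DN/2]$. Let $O_k=U_{k-1}+X_k-U_k$ be the overflow. Then

$$U_k^2\le(U_{k-1}+X_k)^2-DN|O_k|.$$

The $X_k$ are independent and centered, with $\sum_k\mathbb EX_k^2\le NT$. Taking expectations and summing gives $\sum_k\mathbb E|O_k|\le T/D$.

Consider the array equal to $(U_k-U_{k-1})/(nN)$ on block $k$. At each pixel its partial sums lie in $[-D/2,D/2]$. The telescoping argument of Theorem 1 shows that it is $D/2$-balanced. Its distance to $A_n\xi$ is $\sum_k|O_k|$. Hence $\mathbb E\Delta_{D/2}(A_n\xi)\le NT/(DN)$.

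The second term vanishes if $d=1$. If $d=2$, Lemma 4 and the Cauchy–Schwarz inequality bound its expectation by $NTe^{-cD^{4/3}}$.

If $d\ge3$, let $m$ be the largest power of two with $m\le\min(n,D/2)$. By Lemma 3(a),

$$\langle\xi-A_m\xi,u\rangle=\langle\xi,u-A_mu\rangle\le\tfrac D4\mathrm{TV}(u).$$

If $m=n$, the second term vanishes by Lemma 1(b). Otherwise $m>D/4$, and Lemma 5 with $\delta=D/4$ bounds its expectation by $NTe^{-cD^d}$.

**Lower bounds.** Let $S_1,S_2,\dots$ be disjoint sets, which may depend on $\xi$. Applying Lemma 1(b) to a signed sum of their indicators gives

$$
\Delta_D(\xi)\ge\sum_i\big(|\xi(S_i)|-D|\partial S_i|\big)_+ . \tag{8}
$$

We use three choices of sets.

*Whole frames.* Take blocks of $J=\lceil CD^2N\rceil$ frames, each with boundary at most $2N$. Comparing second and fourth moments gives $\mathbb E|\xi(S_i)|\ge c\sqrt{NJ}$, which is at least $3DN$ for $C$ large. Each block thus contributes at least $DN$ in expectation. So $\Pi_n(D)\ge D/J\ge c/(DN)$. This completes (a).

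*Dimension two.* Put $\sigma^2=r(1-r)$. By (6), there is $k\le\exp(CD^{4/3})$ such that $\sigma\,\mathbb EZ(G)\ge D+2$ on a square of side $k$.

Divide a square of side $km$ into $k^2$ cells of side $m$. Let $F$ be the $k\times k$ array of cell sums of $\xi$, divided by $m\sigma$. A standardized sum of $m^2$ i.i.d. Bernoulli variables is within $C/m$ of a standard Gaussian in 1-Wasserstein distance (Chen et al., 2011, Chapter 4). We can therefore couple $F$ and $G$ so that $\mathbb E\|F-G\|_1\le Ck^2/m$. Taking $m=\lceil Ck^2\rceil$ and using $Z\le\|\cdot\|_1$ gives $\sigma\,\mathbb EZ(F)\ge D+1$.

Let $S$ be the union of cells that attains $Z(F)$. Passing from cells to sites multiplies the sum by $m\sigma$ and the boundary by $m$, so $|\xi(S)|=\sigma Z(F)|\partial_{\mathbb Z}S|$. Since $|\partial S|\le|\partial_{\mathbb Z}S|$, this square contributes at least $\mathbb E(\sigma Z(F)-D)_+\ge1$ to (8). Hence, if $n\ge km$,

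$$\Pi_n(D)\ge c(km)^{-2}\ge e^{-CD^{4/3}}.$$

*Dimension at least three.* The minimum defining $\kappa$ is positive and attained, because the ratio is continuous and positive away from $r$ and diverges at $r$. Let $q$ be a minimizer, and put $m=\lceil(2dD+1)/|q-r|\rceil$. Let $j$ be $qm^d$, rounded up if $q>r$ and down if $q<r$.

If a cube $Q$ of side $m$ contains exactly $j$ errors, then

$$|\xi(Q)|\ge|q-r|m^d\ge D|\partial Q|+1.$$

This event has probability at least

$$(m^d+1)^{-1}\exp\big(-m^d\,\mathrm{kl}(j/m^d\|r)\big)=\exp(-(\kappa+o(1))D^d).$$

By (8), $\Pi_n(D)\ge\exp(-(\kappa+o(1))D^d)$ uniformly over $n\ge m$. This is the lower bound in (c).

If $n$ is too small for the construction in its dimension, then $c/(DN)$ already exceeds $e^{-CD^\beta}$ for a suitable $C$. So both lower bounds hold for all $n$, and averaging them completes (b).

**Upper bound in (c).** The plan is to reduce to boundedly many sets in each cube and apply Chernoff's bound with the sharp isoperimetric constant. Sets that touch the faces of a cube need extra boundary weight. We make this extra weight negligible by averaging over shifted tilings.

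Fix $\epsilon\in(0,1)$ and let $D$ be large. Let $s$ be the largest power of two at most $\epsilon D$, and call the standard cubes of side $s$ *cells*. Let $K\ge d/\epsilon$ and $\rho$ be powers of two depending only on $\epsilon,d,r$, with $\rho$ chosen below. Put $R=\rho s$ and $m=2KR$, and let $n\ge2m$.

*Step 1: one cube.* Let $Q$ be a cube of side $m$ that is a union of cells. Call $Q$ good if every union of cells $S\subseteq Q$ satisfies

$$
|(\xi-\bar\xi_Q)(S)|\le D\big((1+2\epsilon)|\partial_QS|+|\partial_{Q,R}S|\big). \tag{9}
$$

We claim that $Q$ is bad with probability at most $C_\epsilon e^{-\kappa D^d}$.

Both sides of (9) are invariant under complementation in $Q$, so we may assume $0<|S|\le|Q|/2$. There are at most $2^{(2K\rho)^d}$ such sets, a number independent of $D$. For these sets, the edge-isoperimetric inequalities in the lattice and in the grid (Bollobás and Leader, 1991) give

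$$|\partial_{\mathbb Z}S|\ge2d|S|^{1-1/d},\qquad|\partial_QS|\ge|S|^{1-1/d}.$$

Except with probability $2\exp(-2\epsilon^2D^2m^{d-2})$, we have $|\bar\xi_Q|\le\epsilon D/m$. Lemma 3(a) then gives $|S||\bar\xi_Q|\le\epsilon D|\partial_QS|$. It remains to bound $|\xi(S)|$, and there are two cases.

Suppose first that $d|S|/R\le\epsilon|\partial_QS|$. By Lemma 3(b), $|\partial_{\mathbb Z}S|\le(1+\epsilon)|\partial_QS|+|\partial_{Q,R}S|$. So (9) holds if $|\xi(S)|\le D|\partial_{\mathbb Z}S|$. By the definition of $\kappa$, we have $\mathrm{kl}(q\|r)\ge\kappa(|q-r|/(2d))^d$ for all $q\in[0,1]$. Chernoff's bound and the first isoperimetric inequality give

$$
\mathbb P\big(|\xi(S)|>D|\partial_{\mathbb Z}S|\big)\le2\exp\Big(-\kappa|S|\Big(\frac{D|\partial_{\mathbb Z}S|}{2d|S|}\Big)^d\Big)\le2e^{-\kappa D^d}.
$$

Suppose instead that $d|S|/R>\epsilon|\partial_QS|$. The second isoperimetric inequality gives $|S|^{1/d}\ge|S|/|\partial_QS|>\epsilon R/d$. Now (9) holds if $|\xi(S)|\le D|\partial_QS|$, and Hoeffding's inequality gives

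$$
\mathbb P\big(|\xi(S)|>D|\partial_QS|\big)\le2\exp\big(-2D^2|S|^{1-2/d}\big)\le2\exp\big(-2D^2(\epsilon R/d)^{d-2}\big).
$$

Since $m\ge R\ge\rho\epsilon D/2$, we can fix $\rho$ so large that

$$2D^2(\epsilon R/d)^{d-2}\ge\kappa D^d\qquad\text{and}\qquad\epsilon^2D^2m^{d-2}/25\ge\kappa D^d.$$

A union bound proves the claim.

*Step 2: shifted tilings.* Make $V_T$ a torus by adding wrap-around edges, and write $\mathrm{TV}_\circ$ for total variation on it. For $\|u\|_\infty\le1$,

$$\mathrm{TV}_\circ(u)\le\mathrm{TV}(u)+2dNT/n.$$

Put $y=A_su$. We have $\mathrm{TV}_\circ(y)\le\mathrm{TV}_\circ(u)$. Indeed, the edges in direction $e_i$ contribute to $\mathrm{TV}_\circ(y)$ at most

$$\frac1s\sum_x|u(x+se_i)-u(x)|\le\sum_x|u(x+e_i)-u(x)|.$$

For $k=1,\dots,K$, let $A^k_m$ and $A_n^k$ be the averaging operators for the tilings translated by $2Rk(1,\dots,1)$. Their cubes are unions of cells. Decompose

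$$
\langle\xi,u\rangle=\langle\xi,u-y\rangle+\langle\xi-A_m^k\xi,y\rangle+\langle(A_m^k-A_n^k)\xi,y\rangle+\langle A_n^k\xi,y\rangle .
$$

We bound the four terms in order.

1. By Lemma 3(a), the first is at most $\epsilon D\,\mathrm{TV}_\circ(u)$.
2. The level sets of $y$ are unions of cells, so (9) and the coarea identities apply on each good cube. The second term is thus at most $(1+2\epsilon)D\,\mathrm{TV}_\circ(y)+D\Lambda_k$, plus the total volume of the bad cubes. Here $\Lambda_k$ is the variation of $y$ along edges in the outermost $R$ layers of the side-$m$ cubes of tiling $k$.
3. The proof of Lemma 5 uses only edges inside the cubes of side $n$, so it applies to the translated tilings. The third term is thus at most $\epsilon D\,\mathrm{TV}_\circ(y)+\Gamma_k$, with $\mathbb E\Gamma_k\le CNTe^{-\kappa D^d}$.
4. The fourth is at most $\|A_n^k\xi\|_1$, whose expectation is at most $NTn^{-d/2}$.

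Each coordinate of a site places it in the outermost $R$ layers for exactly one value of $k$. Hence

$$\frac1K\sum_k\Lambda_k\le\frac dK\mathrm{TV}_\circ(y)\le\epsilon\,\mathrm{TV}_\circ(u).$$

Averaging the decomposition over $k$ gives, for all $\|u\|_\infty\le1$,

$$\langle\xi,u\rangle\le(1+5\epsilon)D\,\mathrm{TV}(u)+\Gamma' .$$

The remainder $\Gamma'$ does not depend on $u$, and

$$\frac{\mathbb E\Gamma'}{NT}\le C_\epsilon e^{-\kappa D^d}+n^{-d/2}+\frac{12dD}{n}.$$

By Lemma 1(b), $\Pi_\infty((1+5\epsilon)D)\le C_\epsilon e^{-\kappa D^d}$. Therefore

$$\limsup_{D\to\infty}D^{-d}\log\Pi_\infty(D)\le-\frac{\kappa}{(1+5\epsilon)^d}.$$

Letting $\epsilon\to0$ completes the proof. ∎
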